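# Solvability of the multivariable Covariance Extension Equation: Rigidity and a sufficient condition with optimal constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariable Covariance Extension Equation of Cui and Lindquist produces positive real interpolants of bounded degree with a prescribed matrix polynomial $\Sigma$ of spectral zeros, provided that it has an admissible solution. We prove that such a solution exists for all data satisfying the Pick condition if and only if $\Sigma$ is a scalar polynomial times the identity. This corrects an existence statement in the literature. For $\Sigma$ with equal observability indices, we prove existence under an explicit matrix inequality whose constant is optimal, and uniqueness under a stronger inequality. We also extend the passage from solutions to interpolants to a bijection that holds for arbitrary observability indices.

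## I. Introduction

Let $\mathbb D$ be the open unit disc and $\mathbb T$ the unit circle. We seek a real rational $\ell\times\ell$ function $F$, analytic on $\overline{\mathbb D}$, such that

$$F+F^*>0\quad\text{on }\mathbb T \tag{1}$$

and

$$\frac1{k!}F^{(k)}(z_j)=W_{jk},\qquad j=0,\dots,m,\quad k=0,\dots,n_j-1. \tag{2}$$

The nodes $z_j\in\mathbb D$ are distinct, the conditions (2) are closed under conjugation, $z_0=0$, and $W_{00}=\frac12I$. The McMillan degree of $F$ is to be at most $\ell n$, where $n=\sum_jn_j-1\ge1$. Let $\mathcal W_+$ be the set of data $W=(W_{jk})$ for which (1) and (2) can be met. These are the data with positive definite generalized Pick matrix [9].

For $\ell=1$, every choice of $n$ stable spectral zeros gives exactly one interpolant [5], [6], [8]. It can be computed from a nonstandard Riccati equation, the Covariance Extension Equation (CEE) of Byrnes and Lindquist [7], [15]. For $\ell>1$, the zeros are specified by a monic matrix polynomial $\Sigma(z)$. Existence and uniqueness are known when $\Sigma(z)=\sigma(z)I$ with $\sigma$ scalar [9], [10].

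Cui and Lindquist [1] derived a matrix CEE. Their main theorem says that, if the observability indices of $\Sigma$ are equal, each positive definite solution $P$ with $HPH'<I$ yields an interpolant of degree $\operatorname{rank}P$. Existence, uniqueness and unequal indices were left open. Theorem 13 of the sequel [2] asserts existence for all $W\in\mathcal W_+$ and all $\Sigma$ with equal indices, and both existence and uniqueness are stated in [3], [4].

The closest general existence theorems are those of Georgiou [5], Zhu [12], and Zhu and Baggio [13], which use topological degree. See also Takyar and Georgiou [11] on the spectral zero dynamics of matrix interpolants. The normalization matters here. In [13], the constant coefficient $A_0$ of the denominator is an unknown. In the notation of [1], the polynomial assigned is therefore $A_0^{-1}\Sigma(z)A_0$, a conjugate of $\Sigma(z)$ that depends on the data. The CEE asks for $\Sigma(z)$ itself.

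We show that the general existence assertion is false, and we determine exactly the polynomials for which it holds. For any nodes and any indices, the equation is solvable for all data if and only if $\Sigma(z)=\sigma(z)I$ (Theorem 7). Every other $\Sigma$ fails on a nonempty open set of data. Likewise, if $\ell\ge2$ and the nodes are real, the only data solvable for all $\Sigma$ with equal indices are those of the constant function (Theorem 8).

An existence condition for nonscalar $\Sigma$ must thus involve the data. For equal indices we give one that uses only the prediction error covariance $\Lambda$ of the maximum entropy interpolant (Theorem 5). For covariance extension ($m=0$), with $\Sigma(z)=z^nI+\Sigma_1z^{n-1}+\dots+\Sigma_n$, it reads

$$\sum_{k=1}^n(\Sigma_k-s_kI)\Lambda(\Sigma_k-s_kI)'<\Lambda\quad\text{for some real }s_1,\dots,s_n.$$

For $\ell\ge2$, the right side cannot be multiplied by any constant greater than one. A stronger inequality gives uniqueness (Theorem 6).

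Section II fixes notation. Section III removes the hypothesis of equal indices from the theorem of [1]. Section IV proves the estimates on which the main results of Section V rest. Section VI contains two examples, and Section VII some concluding remarks.

## II. Preliminaries

A prime denotes transposition and a star conjugate transposition. Integrals are over $\mathbb T$ with normalized Lebesgue measure. We write $\|\cdot\|_2$ for the $L^2$ norm formed with the Frobenius norm, and $\|\cdot\|_\infty$ for the supremum of the spectral norm on $\mathbb T$.

We use the canonical form of [1]. Fix positive integers $t_1,\dots,t_\ell$ with sum $\ell n$, the *observability indices*. Let $J$, $H$, $D(z)$ and $\Pi(z)$ be block diagonal. Their $i$th blocks are, respectively, the $t_i\times t_i$ matrix with ones on the superdiagonal and zeros elsewhere, the row $(1,0,\dots,0)$, the scalar $z^{t_i}$, and the row $(z^{t_i-1},\dots,1)$. For $A\in\mathbb R^{\ell n\times\ell}$, put

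$$A(z)=D(z)+\Pi(z)A,\qquad \tilde A(z)=D(z)A(z^{-1})=I+\tilde\Pi(z)A,\qquad \Gamma_A=J-AH,$$

where $\tilde\Pi(z)=D(z)\Pi(z^{-1})$. Thus $\tilde A$ ranges over the real polynomials with $\tilde A(0)=I$ whose $i$th row has degree at most $t_i$.

The pair $(H,\Gamma_A)$ is observable, and $\det(zI-\Gamma_A)=\det A(z)$. The identity $\Pi(z)(zI-\Gamma_A)=A(z)H$ gives

$$zH(I-z\Gamma_A)^{-1}=\tilde A^{-1}\tilde\Pi. \tag{3}$$

We call $A$ *Schur* if $\Gamma_A$ has its spectrum in $\mathbb D$, that is, if $\det\tilde A$ has no zero in $\overline{\mathbb D}$. Throughout, $\Sigma$ is Schur and $\Gamma=\Gamma_\Sigma$.

A *$\Sigma$-interpolant* is a solution $F=\frac12\tilde A^{-1}\tilde B$ of (1) and (2), where $A$ and $B$ are Schur with the indices of $\Sigma$, and

$$\tilde A\tilde B^*+\tilde B\tilde A^*=2\tilde\Sigma\Omega\tilde\Sigma^*\quad\text{on }\mathbb T \tag{4}$$

for some $\Omega>0$. The matrix $\Omega$ is written $RR'$ in [1].

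We shall also need unnormalized data. Let $\mathcal V$ be the real vector space of conjugation-symmetric data in which $W_{00}$ is any symmetric matrix. Its dimension is $n\ell^2+\ell(\ell+1)/2$. A Hermitian density $\Phi$ with real Fourier coefficients has the Herglotz transform

$$F(z)=\frac12\int\frac{\zeta+z}{\zeta-z}\,\Phi(\zeta).$$

We write $\mathcal J\Phi\in\mathcal V$ for the data (2) of this function, and use the same notation for measures. If $F$ is real and analytic on $\overline{\mathbb D}$, with $F(0)$ symmetric, then it is the transform of $F+F^*$. By Hermite interpolation, $\mathcal J$ is onto $\mathcal V$.

For Schur $A$ with the indices of $\Sigma$, and $\Omega>0$, set $K=\Sigma-A$ and

$$V=\tilde A^{-1}\tilde\Sigma=I+zH(I-z\Gamma_A)^{-1}K,\qquad \Phi_{A,\Omega}=V\Omega V^*.$$

We say that $(A,\Omega)$ *matches* $W$ if $\mathcal J\Phi_{A,\Omega}=W$. Both $V$ and $V^{-1}$ are analytic on $\overline{\mathbb D}$, and $V(0)=I$. By uniqueness of spectral factorization, $\Phi_{A,\Omega}$ determines $V$ and $\Omega$, and hence $A$.

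Let $P\ge0$ be the unique solution of

$$P=\Gamma_AP\Gamma_A'+K\Omega K'. \tag{5}$$

Expanding $V\Omega V^*$ in powers of $z$ and using (3), we find that its Herglotz transform is

$$F=\tfrac12(\Omega+HPH')+\tilde A^{-1}\tilde\Pi G,\qquad G=\Gamma_APH'+K\Omega. \tag{6}$$

## III. The equation for arbitrary indices

Write $X\equiv Y$ if $X-Y$ vanishes to order $n_j$ at each $z_j$. For $W\in\mathcal W_+$, choose any $F_W$ satisfying (1) and (2), and put $T=(F_W-\frac12I)(F_W+\frac12I)^{-1}$. By the CEE we mean the system

$$P=\Gamma(P-PH'HP)\Gamma'+GG', \tag{7a}$$

$$\tilde\Pi G\equiv\bigl(I+\tilde\Pi(\Sigma+\Gamma PH')\bigr)T \tag{7b}$$

in a real symmetric matrix $P$ and $G\in\mathbb R^{\ell n\times\ell}$. It does not depend on the choice of $F_W$. A solution is *admissible* if $P\ge0$ and $HPH'<I$.

Both relations occur in the derivation in [1]. When the indices are equal, $\tilde\Pi G$ is an arbitrary real polynomial of degree at most $n$ vanishing at $0$. Since $T(0)=0$, Hermite interpolation then solves (7b) uniquely as $G=u+U(\Sigma+\Gamma PH')$, where the matrix $u$ and the linear map $U$ depend only on the data. Substitution in (7a) gives the equation of [1]. If we retain $G$ as an unknown, the stochastic realization argument of [1], [7] needs no condition on the indices.

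**Theorem 1.** *Let $\Sigma$ have arbitrary indices, and let $W\in\mathcal W_+$. The formulas*

$$A=\Sigma+\Gamma PH'-G,\qquad B=A+2G,\qquad \Omega=I-HPH' \tag{8}$$

*give bijections between the admissible solutions of (7), the pairs $(A,\Omega)$ matching $W$, and the $\Sigma$-interpolants $F=\frac12\tilde A^{-1}\tilde B$. Moreover, $\deg F=\operatorname{rank}P$.*

*Proof.* Whenever (8) holds, $G=\Gamma PH'+K$ and $\Gamma_A=\Gamma+KH$. Hence

$$\Gamma_APH'+K\Omega=G,\qquad \Gamma_AP\Gamma_A'+K\Omega K'=\Gamma(P-PH'HP)\Gamma'+GG'.$$

Thus (7a) is equivalent to (5). Also, multiplication on the right by $F_W+\frac12I$ shows that (7b) is equivalent to

$$\tilde\Pi G\equiv\tilde A\,(F_W-\tfrac12I). \tag{9}$$

Let $(P,G)$ be admissible, and suppose that $v^*\Gamma_A=\lambda v^*$ with $v\ne0$ and $|\lambda|\ge1$. By (5),

$$0\ge(1-|\lambda|^2)v^*Pv=v^*K\Omega K'v.$$

Then $v^*K=0$ and $v^*\Gamma=\lambda v^*$, which is impossible. So $A$ is Schur, and (6) and (9) show that $(A,\Omega)$ matches $W$.

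Conversely, given a matching pair, define $P$ and $G$ by (5) and (6). The condition $F(0)=\frac12I$ gives (8), and the interpolation conditions give (9). Hence $(P,G)$ is admissible. The two constructions are mutually inverse because (5) has only one solution.

For a matching pair, (6) reads $F=\frac12\tilde A^{-1}\tilde B$, and $F+F^*=\Phi_{A,\Omega}$ is (4). Since $F+F^*>0$ throughout $\overline{\mathbb D}$, the polynomial $B$ is Schur. Every $\Sigma$-interpolant arises in this way by (4), and it determines its pair.

Finally, let $C_k$ and $V_k$ be the Taylor coefficients of $F$ and $V$. For $k\ge1$ we have $C_k=\sum_{r\ge0}V_{k+r}\Omega V_r'$. The Hankel operator $[C_{i+k+1}]$ is therefore the product of $[V_{i+k+1}]$ and the triangular Toeplitz operator with symbol $\Omega V(z)'$, which is invertible. So $\deg F=\deg V$. By observability, $\deg V$ is the rank of the reachability Gramian $P$ in (5). ∎

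## IV. Bounds in terms of the data

Put $\tau(z)=\prod_j(1-\bar z_jz)^{n_j}$. This is a real polynomial of degree $n+1-n_0\le n$, with $\tau(0)=1$ and no zero in $\overline{\mathbb D}$.

**Lemma 2.** *For Hermitian $\Phi$ as above, $\mathcal J\Phi=0$ if and only if $\int z^k\Phi/|\tau|^2=0$ for $|k|\le n$.*

*Proof.* Differentiating the Herglotz kernel shows that $\mathcal J\Phi=0$ exactly when $\Phi$ annihilates the functions $z^k/(1-\bar z_jz)^{k+1}$, $k<n_j$, and their conjugates. These $n+1$ functions are a basis of

$$\mathcal M=\{p/\tau:\deg p\le n\}.$$

The spaces $\mathcal M$ and $\overline{\mathcal M}$ have only the constants in common, so their sum has dimension $2n+1$. It lies in the span of $z^k/|\tau|^2$, $|k|\le n$, and hence equals that span. ∎

Consequently, for polynomials $X,Y$ of degree at most $n$ with $\ell$ columns, the form

$$\langle X,Y\rangle_W=\int\frac{X\Phi Y^*}{|\tau|^2},\qquad W=\mathcal J\Phi,$$

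depends only on $W$, and does so linearly. Let $\mathcal V_+$ be the open set of $W\in\mathcal V$ for which its block Toeplitz matrix $[\langle z^iI,z^kI\rangle_W]_{i,k=0}^n$ is positive definite.

We use the classical theorem on multivariate autoregression [14] in the following form. For $W\in\mathcal V_+$, there is a unique real polynomial $Y_\circ$ of degree at most $n$ such that $Y_\circ(0)=I$ and $\langle Y_\circ,Y\rangle_W=0$ whenever $Y(0)=0$. It is nonsingular on $\overline{\mathbb D}$. With $\Lambda=\Lambda(W):=\langle Y_\circ,Y_\circ\rangle_W>0$, we have

$$\mathcal J\bigl(|\tau|^2Y_\circ^{-1}\Lambda Y_\circ^{-*}\bigr)=W,\qquad \Lambda\le\langle Y,Y\rangle_W\ \text{ whenever }Y(0)=I. \tag{10}$$

The matrix $\Lambda^{-1}$ is the leading block of the inverse of the Toeplitz matrix, so $\Lambda$ is found by linear algebra. By (10), $\mathcal W_+$ consists of the elements of $\mathcal V_+$ with $W_{00}=\frac12I$.

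The polynomial $\Sigma$ enters our estimates through

$$\Theta=\frac{\tilde\Sigma}{\tau}=I+\sum_{k\ge1}\Theta_kz^k,\qquad \mathcal L(X)=\int\Theta X\Theta^*=X+\sum_{k\ge1}\Theta_kX\Theta_k'.$$

**Lemma 3.** *Suppose that $(A,\Omega)$ matches $W\in\mathcal V_+$. Then $\Omega\le\Lambda$. If $t_i\le n$, the $i$th row $y$ of $\tilde A$ satisfies $\langle y,y\rangle_W=\mathcal L(\Omega)_{ii}$. If the indices are equal, then*

$$\Omega\le\Lambda\le\langle\tilde A,\tilde A\rangle_W=\mathcal L(\Omega). \tag{11}$$

*Proof.* Evaluate the form using $\Phi_{A,\Omega}$. The function $g=Y_\circ\tilde A^{-1}\Theta$ is analytic on $\overline{\mathbb D}$ with $g(0)=I$, so $\Lambda=\int g\Omega g^*\ge\Omega$. The other claims follow from $\tilde A\Phi_{A,\Omega}\tilde A^*/|\tau|^2=\Theta\Omega\Theta^*$ and (10). ∎

Near certain boundary points of $\mathcal W_+$, the second inequality in (11) becomes an equality to leading order. This obstructs existence.

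Fix a real matrix $M>0$. For small $\varepsilon>0$, let $W^\varepsilon$ be the data of

$$\frac12\,\frac{1+z^n}{1-z^n}\,(I-\varepsilon M)+\frac\varepsilon2M. \tag{12}$$

The Herglotz measure of (12) gives

$$\langle X,Y\rangle_{W^\varepsilon}=\frac1n\sum_{\zeta^n=1}\frac{X(\zeta)(I-\varepsilon M)Y(\zeta)^*}{|\tau(\zeta)|^2}+\varepsilon\int\frac{XMY^*}{|\tau|^2}. \tag{13}$$

Hence $W^\varepsilon\in\mathcal W_+$ when $\varepsilon M<I$.

**Lemma 4.** *Let $\Sigma$ have arbitrary indices. Suppose that $\varepsilon_k\downarrow0$ and that data $W^{(k)}=W^{\varepsilon_k}+o(\varepsilon_k)$ are matched by pairs $(A_k,\Omega_k)$. Then the indices are equal, and $M=\mathcal L(X)$ for some $X\ge0$.*

*Proof.* Write $\langle\cdot,\cdot\rangle_k$ for the form of $W^{(k)}$. Put $a(z)=1-z^n$ and $\beta=\|a/\tau\|_2^2$. By Lemma 3, (10) and (13),

$$\Omega_k\le\langle aI,aI\rangle_k=\varepsilon_k\beta M+o(\varepsilon_k). \tag{14}$$

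After passing to a subsequence, $R_k=(\Omega_k/\varepsilon_k)^{1/2}$ converges to some $R\ge0$.

For large $k$, the last term of (13) dominates the $o(\varepsilon_k)$ perturbation as a quadratic form. There is thus a constant $c>0$ such that, for all large $k$ and all row polynomials $y$ of degree at most $n$,

$$\langle y,y\rangle_k\ge c\sum_{\zeta^n=1}|y(\zeta)|^2.$$

Let $t_i\le n$, and let $y_k$ be the $i$th row of $\tilde A_k$. Then $\langle y_k,y_k\rangle_k=\mathcal L(\Omega_k)_{ii}\to0$. So $y_k$ tends to zero at the $n$th roots of unity, while $y_k(0)$ is the coordinate row $e_i'$. These $n+1$ values determine $y_k$, and therefore $y_k\to ae_i'$. The limit has degree $n$, so $t_i=n$.

Thus no index is less than $n$. Since their sum is $\ell n$, all indices equal $n$, and $\tilde A_k\to aI$.

Now put $g_k=a\tilde A_k^{-1}\Theta R_k$. By (14), the integrals $\int g_kg_k^*=\varepsilon_k^{-1}\langle aI,aI\rangle_k$ are bounded. Each Taylor coefficient of $\tilde A_k^{-1}$ is a polynomial in the entries of $A_k$, so the Taylor coefficients of $g_k$ converge to those of $\Theta R$. Hence $g_k\to\Theta R$ weakly in the Hardy space $H^2$. Since $\Theta R_k\to\Theta R$ in norm,

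$$\varepsilon_k^{-1}\langle\tilde A_k,aI\rangle_k=\int\Theta R_kg_k^*\longrightarrow\mathcal L(R^2).$$

We can also compute this limit from (13). The sum there vanishes when $Y=aI$, so

$$\varepsilon_k^{-1}\langle\tilde A_k,aI\rangle_k=\int\frac{\tilde A_kM\bar a}{|\tau|^2}+o(1)\longrightarrow\beta M.$$

Take $X=R^2/\beta$. ∎

## V. Main results

### A. Existence

As in [5], [12], [13], we use topological degree. The additional difficulty is that $\Omega$ may become singular while the data remain in $\mathcal V_+$. We therefore deform the data with $\Lambda$ held fixed, so that (11) gives the same bounds along the whole path.

**Theorem 5.** *Let $\Sigma$ have equal indices, let $W\in\mathcal W_+$, and put $\Lambda=\Lambda(W)$. Suppose that*

$$\text{no singular }X\ge0\text{ satisfies }X\le\Lambda\le\mathcal L(X). \tag{15}$$

*Then the CEE has an admissible solution. Condition (15) holds whenever some scalar function $\theta\in L^2$ satisfies*

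$$\int(\Theta-\theta I)\Lambda(\Theta-\theta I)^*<\Lambda. \tag{16}$$

*For every $\ell\ge2$, every choice of nodes and multiplicities, and every $c>1$, inequality (16) with $c\Lambda$ on the right is not sufficient for existence.*

*Proof.* Assume (16). If $0\le X\le\Lambda$ and $Xx=0$ with $x\ne0$, then

$$x'\mathcal L(X)x=\int x'(\Theta-\theta I)X(\Theta-\theta I)^*x<x'\Lambda x.$$

So (16) implies (15). We now assume (15).

*The path.* Let $\mathcal X$ be the set of pairs $(A,\Omega)$ with $A$ Schur and $\Omega>0$. It is open in a space of the same dimension as $\mathcal V$, and $f(A,\Omega)=\mathcal J\Phi_{A,\Omega}$ is a smooth map from $\mathcal X$ to $\mathcal V$. Define

$$Y_s(z)=\begin{cases}\tau((1-2s)z)I,&0\le s\le\frac12,\\ Y_\circ((2s-1)z),&\frac12\le s\le1,\end{cases}\qquad W(s)=\mathcal J\bigl(|\tau|^2Y_s^{-1}\Lambda Y_s^{-*}\bigr).$$

Each $Y_s$ has degree at most $n$, equals $I$ at the origin, and is nonsingular on $\overline{\mathbb D}$. Thus $W(s)$ is a continuous path in $\mathcal V_+$ from $\mathcal J\Lambda$ to $W$. Apply (11) with $\tau I$ in place of $\tilde\Sigma$, for which $\mathcal L$ is the identity. This gives $\Lambda(W(s))=\Lambda$ for all $s$.

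*Compactness.* We claim that

$$\mathcal C=\{(A,\Omega,s)\in\mathcal X\times[0,1]:f(A,\Omega)=W(s)\}$$

is compact. Take a sequence $(A_k,\Omega_k,s_k)$ in $\mathcal C$. By (11), $\Omega_k$ is bounded. So is $A_k$, because the forms of the $W(s)$ are uniformly positive definite. Pass to a subsequence with limit $(A,\Omega,s)$.

We have $0\le\Omega\le\Lambda\le\mathcal L(\Omega)$, so (15) gives $\Omega>0$. Hence there is $\delta>0$ with $\tilde\Sigma\Omega_k\tilde\Sigma^*\ge\delta I$ on $\mathbb T$ for all $k$, and

$$\delta\int\tilde A_k^{-1}\tilde A_k^{-*}\le\int\Phi_{A_k,\Omega_k}=2W(s_k)_{00}.$$

The right side is bounded. By Fatou's lemma, the rational function $\tilde A^{-1}$ belongs to $L^2$, so it has no pole on $\mathbb T$. By Hurwitz's theorem and $\tilde A(0)=I$, the polynomial $\det\tilde A$ has no zero in $\mathbb D$ either. Thus $A$ is Schur, and the limit belongs to $\mathcal C$.

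*The initial point.* Suppose that $(A,\Omega)$ matches $\mathcal J\Lambda$. By (6), $\tilde\Pi G\equiv0$. This polynomial has degree at most $n$, so $G=0$ and $\Phi_{A,\Omega}=\Lambda$. Hence $(\Sigma,\Lambda)$ is the only pair that matches $W(0)$.

At this pair, the derivative of the Herglotz transform in a direction $(\dot A,\dot\Omega)$ is

$$\tfrac12\dot\Omega-\tilde\Sigma^{-1}\tilde\Pi\dot A\Lambda.$$

If its data vanish, evaluation at $0$ gives $\dot\Omega=0$. Then $\tilde\Pi\dot A\equiv0$, so $\dot A=0$. The derivative of $f$ is therefore nonsingular at $(\Sigma,\Lambda)$.

Choose a bounded open set $\mathcal O$ that contains the projection of $\mathcal C$ and has its closure in $\mathcal X$. By homotopy invariance of the Brouwer degree,

$$\deg(f,\mathcal O,W)=\deg(f,\mathcal O,W(0))=\pm1.$$

So some pair matches $W$, and Theorem 1 gives an admissible solution.

*Optimality.* Let $1<d^2<c$, and take

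$$\tilde\Sigma=\tau I+\gamma z\,e_1e_2',\qquad \gamma=d/\|1/\tau\|_2.$$

Since $\det\tilde\Sigma=\tau^\ell$, this defines a Schur polynomial with equal indices. For it, $\mathcal L(X)=X+d^2X_{22}e_1e_1'$.

Use the data (12) with $M=I$. They are scalar, so $\Lambda$ is a multiple of $I$. With $\theta=1$, the left side of (16) is at most $d^2\Lambda<c\Lambda$. However, $\mathcal L(X)=I$ forces $X_{11}=1-d^2<0$. By Lemma 4 and Theorem 1, there is no admissible solution for any sufficiently small $\varepsilon$. ∎

### B. Uniqueness

To obtain uniqueness, we show that the derivative of $f$ is nonsingular on all of $\mathcal C$. This strategy goes back to [6] and was used for scalar priors in the matrix case in [10].

**Theorem 6.** *Let $\Sigma$ have equal indices, and let $W\in\mathcal W_+$. For a monic scalar Schur polynomial $\sigma$ of degree $n$, put*

$$\theta=\frac{\tilde\sigma}{\tau},\qquad \kappa=\frac{\max_{\mathbb T}|\theta|}{\min_{\mathbb T}|\theta|},\qquad \Delta=\frac{\tilde\Sigma}{\tilde\sigma}-I,\qquad \eta=\|\Lambda^{-1/2}\Delta\Lambda^{1/2}\|_\infty.$$

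*If $5\kappa\|\theta\|_2\,\eta\le1$, then the CEE has exactly one admissible solution.*

*Proof.* Since $\Theta=\theta(I+\Delta)$, the left side of (16) is at most $\|\theta\|_2^2\eta^2\Lambda\le\Lambda/25$. So the set $\mathcal C$ of the preceding proof is compact. Fix $(A,\Omega,s)\in\mathcal C$, and put $R=\Omega^{1/2}$.

Let $\omega$ be the least eigenvalue of $\Lambda^{-1/2}\Omega\Lambda^{-1/2}$. Choose $x$ with $x'\Lambda x=1$ and $x'\Omega x=\omega$. By (11),

$$1\le\|x'\Theta R\|_2\le\|\theta\|_2(\sqrt\omega+\eta).$$

Thus $\sqrt\omega\ge4/(5\|\theta\|_2)$. Since $\omega\Lambda\le\Omega\le\Lambda$, the function $S=R^{-1}(I+\Delta)R$ satisfies

$$\|S-I\|_\infty\le\frac\eta{\sqrt\omega}\le\frac1{4\kappa},\qquad 2\|S-I\|_\infty+\|S-I\|_\infty^2\le\frac9{16\kappa}. \tag{17}$$

Let $(\dot A,\dot\Omega)$ be in the kernel of the derivative of $f$, and let $\dot\Phi$ be the corresponding derivative of the density. Set

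$$E=R^{-1}(\tilde\Pi\dot A)\tilde A^{-1}R,\qquad X=R^{-1}\dot\Omega R^{-1},\qquad Y=E+E^*-X.$$

Differentiation gives

$$-|\tau|^{-2}R^{-1}\tilde A\dot\Phi\tilde A^*R^{-1}=|\theta|^2(Y+Z),$$

where

$$Z=E(SS^*-I)+(SS^*-I)E^*-(SXS^*-X).$$

The function

$$\tilde A^*R^{-1}YR^{-1}\tilde A=\tilde A^*\Omega^{-1}\tilde\Pi\dot A+(\tilde\Pi\dot A)^*\Omega^{-1}\tilde A-\tilde A^*\Omega^{-1}\dot\Omega\,\Omega^{-1}\tilde A$$

is a trigonometric polynomial of degree at most $n$. Since $\mathcal J\dot\Phi=0$, Lemma 2 yields $\int|\theta|^2\operatorname{tr}\bigl(Y(Y+Z)\bigr)=0$. By the Cauchy–Schwarz inequality, $\|\theta Y\|_2\le\|\theta Z\|_2$.

The function $E$ is analytic and vanishes at $0$, so $\|Y\|_2^2=2\|E\|_2^2+\|X\|_2^2$. With (17), this gives

$$\|Y\|_2\le\kappa\|Z\|_2\le\frac9{16}\bigl(2\|E\|_2+\|X\|_2\bigr)\le\frac{9\sqrt3}{16}\|Y\|_2.$$

As $9\sqrt3<16$, we obtain $E=0$ and $X=0$. The derivative is therefore nonsingular.

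By the implicit function theorem and compactness, the number of points of $\mathcal C$ above $s$ is finite and locally constant. It is one at $s=0$, and hence also at $s=1$. ∎

### C. Rigidity

**Theorem 7.** *For any nodes and multiplicities, and any Schur polynomial $\Sigma$ with arbitrary indices, the following are equivalent.*

*(a) The CEE has an admissible solution for every $W$ in a dense subset of $\mathcal W_+$.*

*(b) The CEE has exactly one admissible solution for every $W\in\mathcal W_+$.*

*(c) $\Sigma(z)=\sigma(z)I$ for a scalar polynomial $\sigma$.*

*Proof.* The implication (c)⇒(b) is known [1], [9], and is also the case $\eta=0$ of Theorem 6. Clearly (b) implies (a).

Assume (a), and fix $M>0$ and a sequence $\varepsilon_k\downarrow0$. For large $k$, choose solvable data within distance $\varepsilon_k^2$ of $W^{\varepsilon_k}$. By Theorem 1 and Lemma 4, the indices are equal and $M=\mathcal L(X)$ for some $X\ge0$. Moreover, $X\le\mathcal L(X)=M$.

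Let $x\ne0$ be any real vector, and let $M$ tend to $xx'$. The corresponding matrices $X$ are bounded. Any limit point satisfies

$$0\le X\le xx',\qquad \mathcal L(X)=xx'.$$

The first relation gives $X=\alpha xx'$ with $\alpha\ge0$. The second gives $\alpha>0$ and

$$\alpha\Bigl(xx'+\sum_{k\ge1}(\Theta_kx)(\Theta_kx)'\Bigr)=xx'.$$

Each $\Theta_kx$ is therefore a multiple of $x$. Since $x$ is arbitrary, each $\Theta_k$ is a multiple of $I$. So $\tilde\Sigma=\tau\Theta$ is scalar, and equality of the indices gives (c). ∎

The data used in this proof are close to the boundary of $\mathcal W_+$. The next theorem shows that failure is not confined to such data.

**Theorem 8.** *Let $\ell\ge2$, let all nodes be real, and let $W\in\mathcal W_+$. The CEE has an admissible solution for every Schur polynomial $\Sigma$ with equal indices if and only if $W$ is the data of the constant function $\frac12I$.*

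*Proof.* For the constant data, $(P,G)=(0,0)$ is always admissible. For any other data, (10) shows that $h=Y_\circ/\tau$ is nonconstant.

The space $\mathcal M$ consists of the rational functions with poles only at the points $1/z_j$, of order at most $\nu_j$. Here $1/z_0=\infty$, $\nu_0=n_0-1$, and $\nu_j=n_j$ for $j\ge1$. The entries of $h$ belong to $\mathcal M$. We can therefore choose $j$ and a coordinate vector $w$ such that $w'h$ has a pole at $1/z_j$, of order $r$ with $1\le r\le\nu_j$. Let $v$ be a different coordinate vector, and put

$$\phi(z)=\frac z{1-z_jz},\qquad q=\nu_j-r+1,\qquad \Theta=I+\gamma\phi^qvw',\qquad \gamma>0.$$

We have $\phi^q\in\mathcal M$, $\Theta(0)=I$ and $\det\Theta=1$. So $\tilde\Sigma=\tau\Theta$ defines a Schur polynomial with equal indices.

Suppose that $(A,\Omega)$ matches $W$. Since $w'\Theta=w'$, every row polynomial $y$ of degree at most $n$ with $y(0)=0$ satisfies

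$$\langle w'\tilde A,y\rangle_W=\int w'\Omega\,(y\tilde A^{-1}\Theta)^*=0.$$

The row $w'Y_\circ$ has the same property. Taking $y=w'(\tilde A-Y_\circ)$ gives $w'\tilde A=w'Y_\circ$. As $V^{-1}=(I-\gamma\phi^qvw')\tilde A/\tau$, it follows that

$$\frac{V^{-1}-I}{\phi}=\frac{\tilde A/\tau-I}{\phi}-\gamma\phi^{q-1}vw'h.$$

Both terms on the right have entries in $\mathcal M$, so the left side equals $Y/\tau$ for a polynomial $Y$ of degree at most $n$. At $1/z_j$, the first term has pole order at most $\nu_j-1$, and the second has pole order exactly $\nu_j$. The leading Laurent coefficient of $Y/\tau$ there is thus $\gamma$ times a fixed nonzero matrix. Hence $\|Y\|_2\ge c\gamma$, with $c>0$ independent of $\gamma$.

On the other hand, $|\phi|\ge\frac12$ on $\mathbb T$, so

$$\langle Y,Y\rangle_W\le4\int(I-V)\Omega(I-V)^*=4(I-\Omega)\le4I.$$

The form is positive definite, so this bounds $\|Y\|_2$ independently of $\gamma$. For large $\gamma$ there is consequently no matching pair, and by Theorem 1 no admissible solution. ∎

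## VI. Two examples

Take $n=1$ and the conditions $F(0)=\frac12I$, $F^{(1)}(0)=C$. The Pick condition is $CC'<I$, and $\Lambda=I-CC'$. Here $H=I$ and $\Gamma=-\Sigma$, and the CEE becomes

$$P=\Gamma(P-P^2)\Gamma'+CC'. \tag{18}$$

### A. No admissible solution

Let $\ell=2$, $C=cI$ with $0<c<1$, and $\Gamma=\gamma e_1e_2'$. Equation (18) fixes the second row and column of $P$, and its only solution is

$$P=\operatorname{diag}\bigl(c^2+\gamma^2c^2(1-c^2),\ c^2\bigr).$$

This solution is admissible exactly when $|\gamma|<1/c$. In particular, $c=\frac12$ and $\gamma=3$ give a direct counterexample to the existence assertion in [2, Theorem 13]. Inequality (16) with $\theta=1$ reads $|\gamma|<1$, which agrees with the exact threshold in the limit $c\to1$.

### B. A continuum of admissible solutions

Let $\ell=3$ and $\Gamma=2(e_1e_2'+e_2e_3')$. Choose $C$ and define $P_t$ by

$$CC'=\frac18\begin{bmatrix}1&0&-2\\0&1&0\\-2&0&4\end{bmatrix},\qquad P_t=\begin{bmatrix}\frac9{16}-4t^2&t&-\frac14\\ t&\frac78&0\\-\frac14&0&\frac12\end{bmatrix}.$$

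The eigenvalues of $CC'$ are $0$, $\frac18$ and $\frac58$, so the Pick condition holds. The $(2,2)$, $(2,3)$ and $(3,3)$ entries of $P_t-P_t^2$ are $\frac7{64}-t^2$, $\frac t4$ and $\frac3{16}$. Hence $P_t$ solves (18) for every $t$.

The lower $2\times2$ blocks of $P_t$ and $I-P_t$ are positive definite. Their Schur complements are $\frac7{16}-\frac{36}7t^2$ and $\frac5{16}-4t^2$, respectively. Thus $0<P_t<I$ for $|t|\le\frac14$. By Theorem 1, these solutions give distinct interpolants of degree three with the same $\Sigma$ and the same data.

## VII. Concluding remarks

The scalar polynomials treated in [9] are exactly those that the multivariable CEE can assign for all data. For other polynomials with equal indices, (16) is an existence test that can be checked before running a continuation algorithm such as that of [1].

The test has the optimal constant, but it is not necessary for an individual pair $(\Sigma,W)$, as the first example shows. We do not claim that the constant in Theorem 6 is optimal, and we have proved Theorem 8 only for real nodes. For unequal indices, Theorem 1 describes all $\Sigma$-interpolants and Theorem 7 shows that there may be none. An explicit sufficient condition for existence in that case remains to be found.
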